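\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\VCSP}{\mathrm{VCSP}}
\newcommand{\MAXCSP}{\mathrm{MAXCSP}}
\newcommand{\MAXCUT}{\mathrm{MAXCUT}}
\newcommand{\BLP}{\mathrm{BLP}}
\newcommand{\Las}{\mathrm{Las}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\unc}{\mathrm{uncut}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{A Short Proof of the Lasserre Dichotomy\\ for Finite-Valued CSPs}
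\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dawar and Wang proved that a finite-valued constraint satisfaction problem
either is solved by its basic linear programming relaxation or needs linearly
many levels of the Lasserre hierarchy. Their proof, and the later one by
Thapper and \v{Z}ivn\'y, start from the complexity classification of
finite-valued languages, itself a long argument. We give a short proof that
assumes neither this classification nor any earlier lower bound. It uses only
Farkas' lemma, the connectivity of the graph of a polytope, and the existence
of expanders.

The main step is a rounding argument. If the language cannot encode $\MAXCUT$,
then the linear program has an optimal solution on whose supports every
constraint is a sum of unary functions, so independent rounding is exact. This
step also reproves the complexity dichotomy for finite-valued languages.
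\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to bound the optimum of a combinatorial problem is to write it as
a 0--1 program and let the variables take fractional values. When the bound is
not tight, the Lasserre hierarchy~\cite{Las01} offers a sequence of
semidefinite programs that improve on it. For a program with $n$ variables,
level $t$ has size $n^{O(t)}$ and level $n$ is exact. It is natural to ask which
problems are solved exactly at a much lower level. Grigoriev~\cite{Gri01} and
Schoenebeck~\cite{Sch08} showed that for systems of parity equations no
sublinear level suffices.

Dawar and Wang~\cite{DW16} answered the question for all \emph{finite-valued
constraint satisfaction problems} ($\VCSP$s), in which one maximizes a weighted
sum of functions from a fixed language. Either the \emph{basic linear
programming relaxation} ($\BLP$) is already exact, or $\Omega(n)$ levels are
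necessary. The purpose of this paper is to give an elementary proof of their
theorem.

We know of two earlier proofs. The original one expresses the ellipsoid method
for semidefinite programs in fixed-point logic with counting, and then applies
an undefinability result for linear equations. Thapper and
\v{Z}ivn\'y~\cite{TZ18} gave a proof without logic, as part of a theorem on
general-valued languages. They show that the reductions of the algebraic theory
of CSPs preserve Lasserre lower bounds, and apply them to the known bounds for
linear equations. Both proofs take as given that a language not solved by the
$\BLP$ can encode $\MAXCUT$, and much of the difficulty lies in that fact. Its
proof has three parts. A language that cannot encode $\MAXCUT$ has a binary
symmetric fractional polymorphism~\cite{TZ16}. It then has symmetric fractional
polymorphisms of all arities, and these in turn round the $\BLP$~\cite{KTZ15}.
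The first two parts analyze Markov chains or graphs whose states are tuples of
operations.

We replace these three parts by two short lemmas,
Lemmas~\ref{lem:stationary} and~\ref{lem:additive}, which are the new content of
the paper. We take a single binary fractional polymorphism, supplied by Farkas'
lemma and not required to be symmetric, and let it act on the optimal solutions
of the linear program. In an invariant polytope of least dimension we find a
solution that can be rounded independently, unless the language contains a
gadget for $\MAXCUT$. In the latter case we apply the gadget to a graph built
from an expander, and write down a Lasserre solution directly.

Several ingredients are borrowed. The treatment of cores and constants in
Section~\ref{sec:dual} follows Huber, Krokhin and Powell~\cite{HKP14} and
Thapper and \v{Z}ivn\'y~\cite{TZ16}, and our cut pairs are a form of their
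condition~(MC). The idea of connecting the domain by two-element sets on which
unary functions are optimal comes from~\cite{TZ16}. Additivity identities are
derived from tight polymorphism inequalities in~\cite{KTZ15,TZ16}. Applying an
operation to independent samples from an LP solution is a device used
in~\cite{TZ17}. The functional in Section~\ref{sec:graphs} is Grigoriev's
construction for Tseitin's parity equations~\cite{Gri01} (see
also~\cite{Sch08}), and gadgets from parity to $\MAXCUT$ are
classical~\cite{TSSW00}. Moving a Lasserre solution along a local reduction is
also standard~\cite{Tul09,TZ18}. We prove each of these steps in the form that
we need.

Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:result}
states the theorem and the two lemmas behind it. These are proved in
Sections~\ref{sec:maxcut} and~\ref{sec:graphs}, and combined in
Section~\ref{sec:lasserre}.

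\section{Background}\label{sec:background}

\textbf{Notation.}
The set of non-negative integers is $\ZZ^+$, and $[N]=\{1,\dots,N\}$. Symmetric
difference is written $\sd$. For a finite set $E$ and $T\subseteq E$, let
$\chi_T(\xi)=\prod_{e\in T}\xi_e$. These monomials form a basis of the real
functions on $\{\pm1\}^E$, and $\chi_T\chi_{T'}=\chi_{T\sd T'}$. The
\emph{degree} of a function is the largest $|T|$ in its expansion. A function
of $r$ coordinates has degree at most $r$, and the degree of a product is at
most the sum of the degrees.

\subsection{Constraint Satisfaction Problems}

\begin{definition}
A \emph{finite-valued language} $\Gamma$ over a finite non-empty domain $D$ is
a set of functions $f:D^m\to\ZZ^+$, where the arity $m\geq1$ may depend on $f$.
An \emph{instance} $I=(V,C)$ of $\VCSP(D,\Gamma)$ has a finite set $V$ of
variables and a finite set $C$ of constraints $(s,f,w)$. Here $f\in\Gamma$ has
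some arity $m$, the \emph{scope} $s$ is in $V^m$, and the \emph{weight} $w$ is
in $\ZZ^+$. For an assignment $h:V\to D$ we put
\[
\Val_I(h)=\sum_{(s,f,w)\in C}w\,f(h(s)),\qquad \Opt(I)=\max_h\Val_I(h).
\]
\end{definition}

Weighted $\MAXCSP$s are the case where all functions in $\Gamma$ are
$\{0,1\}$-valued. An example is $\MAXCUT$. By a \emph{weighted graph} we mean a
non-empty graph with positive integer edge weights and no isolated vertices. A
\emph{cut} is a map $\sigma$ from its vertices to $\{\pm1\}$, and $\unc(\sigma)$
is the total weight of the edges whose ends have the same sign.

The basic linear program of $I$ has a coordinate $\lambda_v(a)$ for each
$v\in V$ and $a\in D$, and a coordinate $\lambda_k(x)$ for each constraint
$k=(s,f,w)$ of arity $m$ and each $x\in D^m$. Its feasible region $\cK_I$ is
given by the bounds $0$ and $1$ on every coordinate and by the equations
\[
\sum_{a\in D}\lambda_v(a)=1,\qquad
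\sum_{x:\,x_i=a}\lambda_k(x)=\lambda_{s_i}(a)\quad(i\in[m],\ a\in D).
\]
Thus $\lambda_k$ is a probability distribution with marginals
$\lambda_{s_1},\dots,\lambda_{s_m}$. The \emph{value} of $\lambda$ is
$\sum_{k=(s,f,w)}w\sum_x f(x)\lambda_k(x)$, and $\BLP(I)$ denotes the maximum
value. The 0--1 points of $\cK_I$ correspond to the assignments, with the same
values, and we write $\cK_I^*$ for their convex hull. The $\BLP$ \emph{solves}
$I$ if $\BLP(I)=\Opt(I)$.

The \emph{size} of $I$ is the number of coordinates of this program. It is at
least $|V|+|C|$, so our lower bound also holds when size is measured by
$|V|+|C|$ or by $|V|$.

\subsection{Lasserre Hierarchy}

We use the same formulation as~\cite{DW16}. Each equation is read as two
inequalities.

\begin{definition}
Let $\cK=\{z\in\RR^X\mid Az\geq b\}$ and $t\in\ZZ^+$. The set $\Las_t(\cK)$
consists of the rational vectors $y=(y_R)_{R\subseteq X,\,|R|\leq2t+1}$ with
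$y_\emptyset=1$ for which the following matrices, indexed by the subsets of $X$
of size at most $t$, are positive semidefinite:
\[
M_t(y)_{R,R'}=y_{R\cup R'},\qquad
S^u_t(y)_{R,R'}=\sum_{j\in X}A_{u,j}\,y_{R\cup R'\cup\{j\}}-b_u\,y_{R\cup R'}.
\]
There is one matrix $S^u_t(y)$ for each row $u$ of $A$. The set
$\Las^\pi_t(\cK)$ consists of the projections $(y_{\{j\}})_{j\in X}$ of these
vectors.
\end{definition}

Level $t$ \emph{captures} $I$ if $\Las^\pi_t(\cK_I)$ is exactly the set of
rational points of $\cK_I^*$. We let $L_\Gamma(n)$ be the maximum, over the
instances $I$ of size at most $n$, of the least level that captures $I$. A level
that contains a point of value greater than $\Opt(I)$ does not capture $I$.

\subsection{Standard Facts}

The proof uses the following three results.
\begin{enumerate}[(F1)]
\item \emph{Farkas' lemma}~\cite[Chapter~7]{Sch86}. For a rational matrix $A$
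and a rational vector $b$, either some rational $z\geq0$ satisfies $Az\leq b$,
or some rational $w\geq0$ satisfies $A^Tw\geq0$ and $b^Tw<0$.
\item The vertices and edges of a convex polytope form a connected
graph~\cite[Lecture~3]{Zie95}.
\item \emph{Expanders exist}~\cite{Bol88}. There is $\varepsilon>0$ such that,
for every sufficiently large $N$, some simple $4$-regular graph on $[N]$
satisfies $|\partial S|\geq\varepsilon|S|$ whenever $|S|\leq N/2$. Here
$\partial S$ is the set of edges with exactly one end in $S$.
\end{enumerate}

\section{Main result}\label{sec:result}

We prove the theorem of Dawar and Wang in a form that exhibits a gap in the
objective value.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite-valued language over $D$. If the $\BLP$ fails to solve
some instance of $\VCSP(D,\Gamma)$, then $L_\Gamma(n)\in\Omega(n)$. More
precisely, there is $\delta>0$ such that for every sufficiently large $n$ there
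is an instance $I$ of size at most $n$ for which, for all $t\leq\delta n$, the
set $\Las_t^\pi(\cK_I)$ contains a point of value at least $\Opt(I)+1$.
\end{theorem}

\begin{corollary}
A weighted $\MAXCSP$ that is not solved by the $\BLP$ needs $\Omega(n)$ levels
of the Lasserre hierarchy to be solved exactly.
\end{corollary}

The theorem follows from two lemmas. The first says that any gap for the $\BLP$
yields a local encoding of $\MAXCUT$.

\begin{lemma}\label{lem:encode}
Suppose that the $\BLP$ fails to solve some instance of $\VCSP(D,\Gamma)$. Then
there is an integer $\gamma\geq1$ with the following property. For every
weighted graph $H$ there are an instance $I$, of size linear in the number of
edges of $H$, a number $\kappa$, and an assignment $h_\sigma$ of $I$ for each
cut $\sigma$ of $H$, such that:
\begin{enumerate}[(a)]
\item $\Val_I(h_\sigma)=\kappa-\gamma\cdot\unc(\sigma)$ for every $\sigma$;
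\item some $h_\sigma$ is optimal;
\item for each variable or scope of $I$ there is an edge $pp'$ of $H$ such that
the values of $h_\sigma$ on that variable or scope depend only on $\sigma_p$
and $\sigma_{p'}$.
\end{enumerate}
\end{lemma}

The second provides sparse graphs that appear, to functions of low degree, to
have a better cut than they do.

\begin{lemma}\label{lem:graphs}
There is $\eta>0$ such that for every sufficiently large odd $N$ there are a
weighted graph $H$ with $10N$ edges, a finite set $E$, a cut $\sigma^\xi$ of $H$
for each $\xi\in\{\pm1\}^E$, and a linear functional $\pE$ on the real functions
of $\xi$, rational on the monomials, such that:
\begin{enumerate}[(a)]
\item $\pE[1]=1$, and $\pE[F^2]\geq0$ whenever $F$ has degree at most $\eta N$;
\item $\pE[\unc(\sigma^\xi)]=5N$, but $\unc(\sigma)\geq5N+1$ for every cut
$\sigma$;
\item for each edge $pp'$ of $H$, the pair $(\sigma^\xi_p,\sigma^\xi_{p'})$
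depends on at most four coordinates of $\xi$.
\end{enumerate}
\end{lemma}

The Lasserre solution will consist of the moments, under $\pE$, of the 0--1
point given by $h_{\sigma^\xi}$.

\section{Encoding cuts in finite-valued CSPs}\label{sec:maxcut}

This section proves Lemma~\ref{lem:encode}. We construct one instance $J$ from
the language, and show that $J$ is a gadget for $\MAXCUT$ unless the $\BLP$ is
exact.

We make two simplifications. First, we keep only the functions that occur in
one instance not solved by the $\BLP$, so that $\Gamma$ is finite. Second, we
replace $D$ by a minimal non-empty subset such that restricting the functions to
it changes neither $\Opt(I)$ nor $\BLP(I)$ for any $I$. This preserves the
hypothesis of the lemma. The conclusion carries back to the original domain,
since optimal assignments stay optimal and sizes grow by at most a constant
factor. From now on, then, no proper subset of $D$ preserves both optima for all
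instances.

\subsection{A Dual Instance}\label{sec:dual}

An \emph{operation} is a map $g:D^2\to D$. It acts on pairs of tuples
coordinatewise. Its \emph{diagonal} is the map $\hat g(a)=g(a,a)$, and $g$ is
\emph{idempotent} if $\hat g$ is the identity. The two projections are denoted
by $\pi_1$ and $\pi_2$. An \emph{automorphism} is a permutation $\rho$ of $D$
with $f\circ\rho=f$ for all $f\in\Gamma$.

Given a probability distribution $\omega$ on operations, we call $f:D^m\to\RR$
\emph{concave} (for $\omega$) if
\begin{equation}\label{eq:concave}
\EE_{g\sim\omega}\,f(g(x,x'))\geq\tfrac12\bigl(f(x)+f(x')\bigr)
\qquad\text{for all }x,x'\in D^m.
\end{equation}
In the usual terminology, $\omega$ is a fractional polymorphism of $f$. Note
that if an instance has variable set $D^2$, then its assignments are the
operations.

\begin{lemma}\label{lem:dual}
There are an instance $J$ with variable set $D^2$ and a distribution $\omega$ on
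idempotent operations such that:
\begin{enumerate}[(a)]
\item every $f\in\Gamma$ is concave for $\omega$;
\item $\pi_1$ and $\pi_2$ are optimal for $J$, and every idempotent optimal
assignment of $J$ is in the support of $\omega$;
\item the diagonal of every optimal assignment of $J$ is an automorphism.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be the matrix with a row for each triple $(f,x,x')$, where $f\in\Gamma$
and $x,x'$ are arguments of $f$, a column for each operation $g$, and entries
$\frac12(f(x)+f(x'))-f(g(x,x'))$. For each $g$, apply (F1) to the system
$Mz\leq0$, $z_g\geq1$, $z\geq0$. Either it has a solution, or some $w\geq0$ has
$M^Tw\geq0$ and $(M^Tw)_g>0$. Adding up the vectors of each kind, we get
rational $z,w\geq0$ with
\[
Mz\leq0,\qquad M^Tw\geq0,\qquad z_g+(M^Tw)_g>0\ \text{ for all }g.
\]
Scale $w$ to be integral. For each row $(f,x,x')$, give $J$ a constraint with
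function $f$, scope $((x_1,x'_1),\dots,(x_m,x'_m))$ and weight $w_{(f,x,x')}$.
Then
\[
0\leq(M^Tw)_g=\tfrac12\bigl(\Val_J(\pi_1)+\Val_J(\pi_2)\bigr)-\Val_J(g).
\]
So both projections are optimal, and every optimal $g$ has $(M^Tw)_g=0$ and
hence $z_g>0$. Scale $z$ to be a probability distribution. Then $Mz\leq0$ says
that every $f\in\Gamma$ is concave for $z$.

Taking $x=x'$ gives $\EE_{g\sim z}\,f\circ\hat g\geq f$ pointwise. Hence
applying $\hat g$ to an optimal assignment of any instance does not lower its
value on average, and so gives an optimal assignment whenever $z_g>0$. The same
holds for the image under $\hat g$ of an optimal $\BLP$ solution. Restriction to
$\hat g(D)$ therefore preserves both optima, and by the minimality of $D$ each
such $\hat g$ is a permutation. In particular $f\circ\hat g$ and $f$ have the
same Euclidean norm. Since $f\geq0$,
\[
\EE_{g\sim z}\|f\circ\hat g-f\|^2
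=2\|f\|^2-2\bigl\langle\EE_{g\sim z}\,f\circ\hat g,\,f\bigr\rangle\leq0.
\]
Thus $\hat g$ is an automorphism whenever $z_g>0$, which proves (c).

Let $\omega$ be the distribution of $\hat g^{-1}\circ g$ for $g\sim z$. This
operation is idempotent, gives the same values $f(g(x,x'))$ as $g$, and equals
$g$ if $g$ is idempotent. So (a) and (b) hold.
\end{proof}

Fix $J$ and $\omega$, and let $\cG$ be the support of $\omega$. From now on,
concavity and $\EE_g$ refer to $\omega$. Summing~\eqref{eq:concave} over the
constraints shows that $\Val_J$ is concave. Because the operations in $\cG$ are
idempotent, a concave function stays concave when some of its arguments are
fixed to constants.

For $a,b\in D$, let $u_a(b)$ be the value in $J$ of the assignment that maps
$(a,a)$ to $b$ and agrees with $\pi_1$ elsewhere. If $b\neq a$, the diagonal of
this assignment is not injective, so the assignment is not optimal. Hence
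\begin{equation}\label{eq:peak}
u_a:D\to\RR\text{ is concave, and $a$ is its unique maximizer.}
\end{equation}

\begin{definition}
Distinct elements $c,d\in D$ form a \emph{cut pair} if every idempotent optimal
assignment $g$ of $J$ satisfies $\{g(c,d),g(d,c)\}=\{c,d\}$.
\end{definition}

\subsection{Rounding the Linear Program}\label{sec:round}

Call a distribution $\mu$ on $D$, with support $A$, \emph{stationary} if every
$g\in\cG$ satisfies $g(A,A)\subseteq A$ and
\begin{equation}\label{eq:stationary}
\EE_{a,a'\sim\mu}\,u(g(a,a'))=\EE_{a\sim\mu}\,u(a)
\qquad\text{for all concave }u:D\to\RR,
\end{equation}
where $a$ and $a'$ are independent. It matters that this holds for each $g$
separately. By~\eqref{eq:stationary}, the two sides of the concavity inequality
for $u$ have the same mean over $a,a'\sim\mu$. The inequality is therefore tight
on $A$:
\begin{equation}\label{eq:tight}
\EE_g\,u(g(a,a'))=\tfrac12\bigl(u(a)+u(a')\bigr)
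\qquad\text{for all concave $u$ and all }a,a'\in A.
\end{equation}

\begin{lemma}\label{lem:stationary}
Every instance has an optimal $\BLP$ solution $\lambda$ in which $\lambda_v$ is
stationary for every variable $v$.
\end{lemma}

\begin{proof}
For a feasible solution $\lambda$ and $g\in\cG$, define $g\lambda$ by replacing
each distribution $\lambda_v$ or $\lambda_k$ with the distribution of $g$
applied to two independent samples from it. This commutes with taking marginals,
so $g\lambda$ is feasible. By~\eqref{eq:concave}, the mean value of $g\lambda$
over $g\sim\omega$ is at least the value of $\lambda$. So if $\lambda$ is
optimal, then so is every $g\lambda$.

We can therefore choose a non-empty polytope $\cS$ of optimal solutions that is
closed under all the maps $\lambda\mapsto g\lambda$, and has the least dimension
among such polytopes. Fix a variable $v$ and a concave $u:D\to\RR$. The linear
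function $\ell(\lambda)=\EE_{a\sim\lambda_v}u(a)$ satisfies
$\EE_g\,\ell(g\lambda)\geq\ell(\lambda)$. Hence the face of $\cS$ on which
$\ell$ is largest is again closed under all the maps. By minimality this face is
$\cS$, so $\ell$ is constant on $\cS$. In particular
$\ell(g\lambda)=\ell(\lambda)$ for all $\lambda\in\cS$ and $g\in\cG$, which
is~\eqref{eq:stationary} for $\lambda_v$.

Now let $\lambda$ be the average of the vertices of $\cS$. The support $A$ of
$\lambda_v$ contains the support of $\lambda'_v$ for every $\lambda'\in\cS$.
Taking $\lambda'=g\lambda$ gives $g(A,A)\subseteq A$.
\end{proof}

\begin{lemma}\label{lem:additive}
Suppose there is no cut pair. Let $A$ and $B$ be supports of stationary
distributions, and let $F:D^2\to\RR$ be concave. Then for all $c,d\in B$ the
function $\varphi(a)=F(a,c)-F(a,d)$ is constant on $A$.
\end{lemma}

\begin{proof}
Put $\mathbf u(b)=(u_a(b))_{a\in D}\in\RR^D$, and let $Q$ be the convex hull of
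$\mathbf u(B)$. By~\eqref{eq:peak}, the points $\mathbf u(b)$ for $b\in B$ are
distinct, and each is a vertex of $Q$. The differences $F(\cdot,c)-F(\cdot,d)$
add up along paths, so by (F2) we may assume that $\mathbf u(c)$ and
$\mathbf u(d)$ are the ends of an edge of $Q$.

For $g\in\cG$ the point $\mathbf u(g(c,d))$ is a vertex of $Q$.
By~\eqref{eq:tight}, applied to $B$, the mean of these vertices is the midpoint
of our edge. As an edge is a face, they all lie on it. So $g(c,d)$ equals $c$
or $d$, each with probability $\frac12$, and the same is true of $g(d,c)$. Since
$c,d$ is not a cut pair, Lemma~\ref{lem:dual}(b) now gives some $g_0\in\cG$ with
$g_0(c,d)=g_0(d,c)$. By symmetry we may assume that this common value is $c$.

Let $a,a'\in A$. For $b\in\{c,d\}$ we have
$F(\cdot,b)=F(\cdot,d)+\varphi\cdot\mathbf 1_{b=c}$. Concavity of $F$ at the
tuples $(a,c)$ and $(a',d)$ therefore reads
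\[
\EE_g\,F(g(a,a'),d)+\EE_g\bigl[\varphi(g(a,a'))\,\mathbf 1_{g(c,d)=c}\bigr]
\geq\tfrac12\bigl(F(a,d)+F(a',d)\bigr)+\tfrac12\varphi(a).
\]
The first terms on the two sides are equal, by~\eqref{eq:tight} for the concave
function $F(\cdot,d)$. This gives the first inequality below, and the tuples
$(a,d)$ and $(a',c)$ give the second in the same way:
\begin{align}
\EE_g\bigl[\varphi(g(a,a'))\bigm|g(c,d)=c\bigr]&\geq\varphi(a),
\label{eq:left}\\
\EE_g\bigl[\varphi(g(a,a'))\bigm|g(d,c)=c\bigr]&\geq\varphi(a').
\label{eq:right}
\end{align}
Let $\mu$ be a stationary distribution with support $A$, and average over
$a,a'\sim\mu$. As a difference of two concave functions, $\varphi$
satisfies~\eqref{eq:stationary} for each $g\in\cG$. So all four sides have mean
$\EE_\mu\varphi$. It follows that \eqref{eq:left} and~\eqref{eq:right} are
equalities for all $a,a'\in A$.

Finally, choose $a$ to minimize and $a'$ to maximize $\varphi$ on $A$, and
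recall that $g(a,a')\in A$ for all $g\in\cG$. Equality in~\eqref{eq:left} forces
$\varphi(g_0(a,a'))=\min_A\varphi$. Equality in~\eqref{eq:right} forces
$\varphi(g_0(a,a'))=\max_A\varphi$. Hence $\varphi$ is constant on $A$.
\end{proof}

\begin{proposition}\label{prop:exact}
If there is no cut pair, then the $\BLP$ solves every instance.
\end{proposition}

\begin{proof}
Given $I$, take $\lambda$ from Lemma~\ref{lem:stationary}, and let $A_v$ be the
support of $\lambda_v$. Consider a constraint $k=(s,f,w)$ and the box
$A_{s_1}\times\dots\times A_{s_m}$. Apply Lemma~\ref{lem:additive} to the
functions obtained from $f$ by fixing all but two arguments. It shows that,
within the box, the effect on $f$ of changing one argument does not depend on
the other arguments. So $f$ is a sum of unary functions on the box, and its mean
under a distribution on the box depends only on the marginals.

Choose each $h(v)$ independently according to $\lambda_v$. The tuple $h(s)$ has
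the same marginals as $\lambda_k$, even if $s$ repeats a variable. Hence the
expectation of $\Val_I(h)$ is the value of $\lambda$, and so
$\Opt(I)=\BLP(I)$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
By Proposition~\ref{prop:exact} there is a cut pair $c,d$. Define the
\emph{loss} of an operation $g$ to be $\Opt(J)-\Val_J(g)\in\ZZ^+$. Let $q(a,b)$
be the least loss of an idempotent operation with $g(c,d)=a$ and $g(d,c)=b$, and
fix an operation $g_{a,b}$ attaining it. The projections show that
$q(c,d)=q(d,c)=0$. By the definition of a cut pair, all other values of $q$ are
positive. Put $\gamma=q(c,c)+q(d,d)$.

The instance $I$ has a variable $v_a$ for each $a\in D$, and two variables
$p,\bar p$ for each vertex $p$ of $H$. A \emph{link} from $v$ to $v'$ of weight
$w$ is a copy of $J$, with its weights multiplied by $w$, in which $(c,d)$ is
identified with $v$, $(d,c)$ with $v'$, and each $(a,a)$ with $v_a$. Its
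remaining variables are new. Let $W$ be an integer greater than $\gamma$ times
the total edge weight of $H$. We add the following links:
\begin{itemize}
\item for each vertex $p$, a link of weight $W$ from $p$ to $\bar p$;
\item for each edge $pp'$ of weight $w$, oriented arbitrarily, links of weight
$w$ from $p$ to $p'$ and from $\bar p$ to $\bar p'$.
\end{itemize}
Constraints with the same scope and function are merged by adding their weights.
The size of $I$ is linear in the number of edges of $H$. An assignment induces
an operation on every link, and its value is a constant $\kappa$ minus the
weighted sum of the losses of these operations.

Given a cut $\sigma$, let $h_\sigma$ map each $v_a$ to $a$, and map
$(p,\bar p)$ to $(c,d)$ if $\sigma_p=1$ and to $(d,c)$ otherwise. On a link
whose ends have received the values $a$ and $b$, extend $h_\sigma$ by $g_{a,b}$.
Every variable and every scope lies within a link, so (c) holds. The links of a
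vertex or of a cut edge have no loss. The two links of an uncut edge have losses
$q(c,c)$ and $q(d,d)$. This proves (a).

For (b), let $h$ be optimal. By (a) its weighted loss is less than $W$, so it
has no loss on any link from $p$ to $\bar p$. By Lemma~\ref{lem:dual}(c), the
map $a\mapsto h(v_a)$ is an automorphism. Composing $h$ with its inverse, we may
assume that $h(v_a)=a$ for all $a$. Now $h$ induces an idempotent operation on
every link. In particular each $(h(p),h(\bar p))$ is $(c,d)$ or $(d,c)$, so $h$
agrees with some $h_\sigma$ on the ends of all links. By the choice of the
operations $g_{a,b}$, the loss of $h_\sigma$ on each link is at most that of
$h$. So $h_\sigma$ is optimal.
\end{proof}

\section{Cuts from parity equations}\label{sec:graphs}

We turn to Lemma~\ref{lem:graphs}. The graph $H$ expresses the demand that the
edges of an expander be given signs whose product at every vertex is $-1$. This
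is impossible when the number of vertices is odd.

\begin{proof}[Proof of Lemma~\ref{lem:graphs}]
Let $([N],E)$ be a graph as in (F3), with $N$ odd, and write $\partial i$ for
the set of four edges at $i$. The vertex set of $H$ is the disjoint union of $E$
and $[N]$. For each $i\in[N]$, the graph $H$ has a \emph{block} of ten edges:
the four elements of $\partial i$ are joined to each other with weight $1$, and
to $i$ with weight $2$. For $\xi\in\{\pm1\}^E$ put
$r_i=\sum_{e\in\partial i}\xi_e$. Let $\sigma^\xi$ agree with $\xi$ on $E$, and
let $\sigma^\xi_i$ be $-1$ if $r_i>0$ and $1$ otherwise. On the vertices of
block $i$, this cut depends only on the coordinates in $\partial i$. This
gives (c).

We next define $\pE$. The expander is connected, so a set of the form
$\partial S$ determines $S$ up to complementation. Exactly one of these two sets
has fewer than $N/2$ elements. We may therefore put
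\[
\pE[\chi_T]=
\begin{cases}
(-1)^{|S|}&\text{if $T=\partial S$ with $|S|<N/2$,}\\
0&\text{if $T$ is not of the form $\partial S$,}
\end{cases}
\]
and extend linearly. In particular $\pE[1]=1$ and $\pE[\chi_{\partial i}]=-1$.

For (a), let $\eta=\varepsilon/8$ and $F=\sum_{|T|\leq\eta N}F_T\chi_T$. Call
two index sets $T,T'$ of this sum equivalent if $T\sd T'$ is of the form
$\partial S$. This is an equivalence relation, because
$\partial S\sd\partial S'=\partial(S\sd S')$. Inequivalent sets have
$\pE[\chi_T\chi_{T'}]=0$. In each class fix a member $T_0$, and for $T$ in the
class write $T\sd T_0=\partial S_T$ with $|S_T|<N/2$. Expansion gives
$|S_T|\leq2\eta N/\varepsilon=N/4$. For $T,T'$ in the same class we have
$T\sd T'=\partial(S_T\sd S_{T'})$, and $|S_T\sd S_{T'}|<N/2$ since $N$ is odd.
Hence $\pE[\chi_T\chi_{T'}]=(-1)^{|S_T|}(-1)^{|S_{T'}|}$, and
\[
\pE[F^2]=\sum_{\text{classes }\mathcal T}
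\Bigl(\sum_{T\in\mathcal T}(-1)^{|S_T|}F_T\Bigr)^2\geq0.
\]

For (b), let $\sigma$ be any cut, let $\xi$ be its restriction to $E$, and let
$U_i$ be the uncut weight in block $i$. A block has total weight $14$, so
expanding the square gives
\[
(r_i+2\sigma_i)^2=8+2\bigl(U_i-(14-U_i)\bigr)=4(U_i-5).
\]
For fixed $\xi$, the left side is minimized by $\sigma_i=\sigma^\xi_i$. If
$\chi_{\partial i}(\xi)=-1$, then $r_i=\pm2$ and the minimum is $0$. Otherwise
$r_i\in\{0,\pm4\}$ and the minimum is $4$. Therefore
\[
\unc(\sigma)\geq\unc(\sigma^\xi)
=5N+\sum_{i\in[N]}\frac{1+\chi_{\partial i}(\xi)}{2}.
\]
Applying $\pE$ to the equality gives $\pE[\unc(\sigma^\xi)]=5N$. On the other
hand, $\prod_i\chi_{\partial i}(\xi)=1$, because every edge has two ends. As $N$
is odd, some factor equals $1$, and so $\unc(\sigma)\geq5N+1$.
\end{proof}

\section{Lasserre lower bounds}\label{sec:lasserre}

It remains to compose the two constructions.

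\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a large odd $N$, take $H$ from Lemma~\ref{lem:graphs}, and let $I$ be the
instance that Lemma~\ref{lem:encode} gives for $H$. Its size is at most
$\beta N$, where $\beta$ depends only on $D$ and $\Gamma$. Write
$\cK_I=\{z\in\RR^X\mid Az\geq b\}$, and let $(Y_j(\xi))_{j\in X}$ be the 0--1
point of the assignment $h_{\sigma^\xi}$. By part (c) of the two lemmas, each
$Y_j$ has degree at most $4$. Suppose that $4(t+1)\leq\eta N$, and put
\[
Y_R=\prod_{j\in R}Y_j,\qquad y_R=\pE[Y_R]\in\QQ
\qquad(R\subseteq X,\ |R|\leq2t+1).
\]

We check that $y\in\Las_t(\cK_I)$. Clearly $y_\emptyset=1$. Take any real vector
$\alpha=(\alpha_R)_{|R|\leq t}$, and let $F=\sum_R\alpha_RY_R$, which has degree
at most $4t$. Let $Z_u=\sum_jA_{u,j}Y_j-b_u$ be the slack of row $u$. The $Y_j$
are $\{0,1\}$-valued, so $Y_RY_{R'}=Y_{R\cup R'}$. Consequently
\[
\alpha^TM_t(y)\,\alpha=\pE[F^2],\qquad
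\alpha^TS^u_t(y)\,\alpha=\pE[Z_uF^2].
\]
If row $u$ comes from an equation, then $Z_u=0$, since every assignment
satisfies the equations. If it comes from a bound, then $Z_u$ is $Y_j$ or
$1-Y_j$ for some $j$. In all cases $Z_uF^2=(Z_uF)^2$, and $Z_uF$ has degree at
most $4(t+1)$. So both quadratic forms are non-negative, by
Lemma~\ref{lem:graphs}(a).

By linearity, the value of the projection of $y$ is
\[
\pE\bigl[\Val_I(h_{\sigma^\xi})\bigr]
=\kappa-\gamma\,\pE[\unc(\sigma^\xi)]=\kappa-5\gamma N.
\]
By part (b) of the two lemmas, $\Opt(I)\leq\kappa-\gamma(5N+1)$. The gap is
thus at least $\gamma\geq1$.

Given a large $n$, let $N$ be the largest odd integer with $\beta N\leq n$, and
put $\delta=\eta/(8\beta)$. Every $t\leq\delta n$ satisfies
$4(t+1)\leq\eta N$, so the gap is present at all these levels. None of them
captures $I$, and hence $L_\Gamma(n)>\delta n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

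The Lasserre dichotomy for finite-valued CSPs follows from a direct rounding
argument and the standard construction for parity equations. The instance and
the number $\kappa$ in Lemma~\ref{lem:encode} can be computed from $H$ in
polynomial time. Section~\ref{sec:maxcut} is therefore also a complete proof of
the theorem of Thapper and \v{Z}ivn\'y~\cite{TZ16} that a finite-valued language
is either solved by the $\BLP$ or NP-hard.

Finiteness of the values is essential in Lemma~\ref{lem:additive}, where $F$ is
evaluated on all of $A\times B$, including tuples that the linear program does
not use. The argument thus does not cover the general-valued theorem
of~\cite{TZ18}, in which the $\BLP$ is replaced by the third level of the
Sherali--Adams hierarchy. We do not know whether invariant polytopes of
Sherali--Adams solutions lead to an equally short proof of that result.

\begin{thebibliography}{99}

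\bibitem{Bol88}
B.~Bollob\'as.
The isoperimetric number of random regular graphs.
\emph{European Journal of Combinatorics}, 9(3):241--244, 1988.

\bibitem{DW16}
A.~Dawar and P.~Wang.
Lasserre lower bounds and definability of semidefinite programming.
arXiv:1602.05409, 2016.

\bibitem{Gri01}
D.~Grigoriev.
Linear lower bound on degrees of Positivstellensatz calculus proofs for the
parity.
\emph{Theoretical Computer Science}, 259:613--622, 2001.

\bibitem{HKP14}
A.~Huber, A.~Krokhin, and R.~Powell.
Skew bisubmodularity and valued CSPs.
\emph{SIAM Journal on Computing}, 43(3):1064--1084, 2014.

\bibitem{KTZ15}
V.~Kolmogorov, J.~Thapper, and S.~\v{Z}ivn\'y.
The power of linear programming for general-valued CSPs.
\emph{SIAM Journal on Computing}, 44(1):1--36, 2015. arXiv:1311.4219.

\bibitem{Las01}
J.~B. Lasserre.
An explicit exact SDP relaxation for nonlinear 0--1 programs.
In \emph{Integer Programming and Combinatorial Optimization}, pages 293--303,
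2001.

\bibitem{Sch08}
G.~Schoenebeck.
Linear level Lasserre lower bounds for certain $k$-CSPs.
In \emph{Proceedings of FOCS}, pages 593--602, 2008.

\bibitem{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{TZ16}
J.~Thapper and S.~\v{Z}ivn\'y.
The complexity of finite-valued CSPs.
\emph{Journal of the ACM}, 63(4), 2016. arXiv:1210.2987.

\bibitem{TZ17}
J.~Thapper and S.~\v{Z}ivn\'y.
The power of Sherali--Adams relaxations for general-valued CSPs.
\emph{SIAM Journal on Computing}, 46(4):1241--1279, 2017. arXiv:1606.02577.

\bibitem{TZ18}
J.~Thapper and S.~\v{Z}ivn\'y.
The limits of SDP relaxations for general-valued CSPs.
\emph{ACM Transactions on Computation Theory}, 10(3), 2018. arXiv:1612.01147.

\bibitem{TSSW00}
L.~Trevisan, G.~B. Sorkin, M.~Sudan, and D.~P. Williamson.
Gadgets, approximation, and linear programming.
\emph{SIAM Journal on Computing}, 29(6):2074--2097, 2000.

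\bibitem{Tul09}
M.~Tulsiani.
CSP gaps and reductions in the Lasserre hierarchy.
In \emph{Proceedings of STOC}, pages 303--312, 2009.

\bibitem{Zie95}
G.~M. Ziegler.
\emph{Lectures on Polytopes}.
Springer, 1995.

\end{thebibliography}

\end{document}
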